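# A sharp tolerance law for two-level Schur complement preconditioners built from one inexact block solve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Nyström–Schur preconditioner of Al Daas, Rees and Scott is built by solving an inner system with Gaussian right-hand sides, using block conjugate gradients. Their condition number estimate assumes exact inner solves and exceeds the ideal value by a factor that grows with the order $n$ of the Schur complement. We prove that one inexact solve, stopped by the usual residual test and followed by a Rayleigh–Ritz step, reduces this factor to any prescribed number greater than one, with high probability. The required tolerance is polynomial in $1/n$ and independent of the eigenvalues. No oversampling, power iteration or spectral gap is needed. For fixed block size, tolerance $n^{-\alpha}$ and inner iteration counts $n^{o(1)}$, we determine the asymptotic worst-case factor exactly. It is $4\alpha^2/(4\alpha^2-1)$ for $\alpha>1/2$ and is unbounded for $\alpha\le 1/2$.

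## 1. Introduction

Sparse symmetric positive definite (SPD) systems that are too large to factorize are commonly solved by the preconditioned conjugate gradient (PCG) method. A one-level algebraic preconditioner typically controls the top of the spectrum but leaves some eigenvalues near zero. Deflation removes their effect, provided a good approximation to their eigenspace is available [9]. Finding that approximation is expensive, which makes randomized methods [8] attractive.

Al Daas, Rees and Scott [1] use randomization for a Schur complement of order $n$. Let $\lambda_1\le\dots\le\lambda_n$ be its eigenvalues after first-level preconditioning. Exact deflation of the first $k$ gives the effective condition number
$$\kappa_k=\lambda_n/\lambda_{k+1}.$$
For a Nyström subspace of dimension $k+p$, the main result of [1], Proposition 4.1, states that
$$\mathbb E\sqrt{\kappa_{\rm eff}}\le c_1\sqrt{\kappa_k}. \tag{1.1}$$
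It assumes $p\ge2$, $\lambda_k\le1/2$ and exact solution of an inner system. The spectrum-independent value of $c_1^2$ supplied by its proof has order $k(k+p)n/p^2$. In the experiments of [1], the inner system is solved only approximately, by block PCG.

Later results on randomized preconditioning reduce the factor, but when applied here they need about $\log n$ inner solves to make it constant. We ask what one solve, stopped at a relative residual $\eta$, can guarantee.

Section 2 recalls the construction and related work. Section 3 reduces the question to one about the inner system, and shows that the Nyström subspace must lose a power of $n$. Section 4 therefore selects a different subspace from the same solve and proves the main theorem. Section 5 gives a matching lower bound, and Section 6 discusses what remains open.

This paper contributes:

- a bound $\kappa_{\rm eff}\le(1+\epsilon)\kappa_k$ for a subspace of dimension at most $k$ obtained from one inexact solve, valid for all spectra and all $p\ge0$ (Theorem 4.4);
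- the corresponding bound for the additive preconditioner, including the Cholesky-free sampling used in practice;
- the sharp relation between the inner tolerance and the loss relative to $\kappa_k$ (Corollary 4.5 and Theorem 5.1). For example, tolerance $1/n$ gives the asymptotic factor $4/3$.

**Notation.** Throughout, $n$ is the order of the Schur complement, called $n_\Gamma$ in [1]. We take $1\le k<n$ and $\ell=k+p$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the semidefinite order $\preceq$. The orthogonal projector onto a subspace $Y$, or onto the range of a matrix $Y$, is $\Pi_Y$. Coordinate vectors are $e_j$. A Gaussian matrix has independent standard normal entries. Arithmetic is exact.

## 2. Background

### 2.1. Schur complements and deflation

Let
$$A=\begin{pmatrix}A_I&A_{I\Gamma}\\ A_{\Gamma I}&A_\Gamma\end{pmatrix}$$
be SPD, with $A_I=R_I^\top R_I$ and $A_\Gamma=R_\Gamma^\top R_\Gamma\in\mathbb R^{n\times n}$. Put
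$$S_\Gamma=A_\Gamma-A_{\Gamma I}A_I^{-1}A_{I\Gamma},\qquad S_I=A_I-A_{I\Gamma}A_\Gamma^{-1}A_{\Gamma I},$$
$$C=R_I^{-\top}A_{I\Gamma}R_\Gamma^{-1},\qquad H=C^\top C.$$
Then $I-H=R_\Gamma^{-\top}S_\Gamma R_\Gamma^{-1}=U\Lambda U^\top$, where $U=[u_1,\dots,u_n]$ is orthogonal and $\Lambda$ is diagonal with entries $0<\lambda_1\le\dots\le\lambda_n\le1$.

For a proper subspace $\mathcal U\subset\mathbb R^n$ with basis $\widetilde U$, the deflation preconditioner is
$$\mathcal P=I-(I-H)\widetilde U\big(\widetilde U^\top(I-H)\widetilde U\big)^{-1}\widetilde U^\top .$$
We write $\kappa_{\rm eff}(\mathcal U)$ for the ratio of the extreme nonzero eigenvalues of $\mathcal P(I-H)$. This matrix is symmetric, and
$$v^\top\mathcal P(I-H)v=\min_{w\in\mathcal U}(v+w)^\top(I-H)(v+w).$$
Hence its kernel is $\mathcal U$ and its largest eigenvalue is at most $\lambda_n$. Its smallest nonzero eigenvalue is the largest $\mu$ for which
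$$I-H\succeq\mu(I-\Pi_{\mathcal U}). \tag{2.1}$$
This is the weak approximation property used by Kahl and Rittich [9]. In particular, $\kappa_{\rm eff}(\mathcal U)\le\lambda_n/\lambda_1$.

If the multiplicity of $\lambda_n$ exceeds $\dim\mathcal U$, one of its eigenvectors is orthogonal to $\mathcal U$, so $\lambda_n$ survives deflation. Testing (2.1) with $u_1$ then gives
$$\kappa_{\rm eff}(\mathcal U)\ge\frac{\lambda_n}{\lambda_1}\big(1-\|\Pi_{\mathcal U}u_1\|^2\big). \tag{2.2}$$

### 2.2. The Nyström–Schur preconditioner

Let $G\in\mathbb R^{n\times\ell}$ be Gaussian and let $L_0$ be a fixed nonsingular matrix. The inner system is
$$S_IX=F,\qquad F=A_{I\Gamma}R_\Gamma^{-1}L_0G. \tag{2.3}$$
The analysis in [1] takes $L_0=I$. Its experiments mainly take $L_0=R_\Gamma$, which avoids the Cholesky factor. We cover both and write $\chi=\|L_0\|\,\|L_0^{-1}\|$.

For any $X$ of full column rank, define
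$$\mathcal U(X)=\operatorname{range}(R_\Gamma^{-\top}A_{\Gamma I}X),\qquad Z=A_\Gamma^{-1}A_{\Gamma I}X,$$
$$\mathcal M(X)=A_\Gamma^{-1}+Z(X^\top S_IX)^{-1}Z^\top . \tag{2.4}$$
When $X$ solves (2.3), these are the deflation subspace and additive preconditioner of [1], before rank truncation.

With $L_0=I$ and $q$ power iterations, the subspace in (1.1) is the range of $B^{q+1}G$, where $B=(I-H)^{-1}-I$. Each product with $B$ costs one block solve with $S_I$.

### 2.3. Related estimates

Frangella, Tropp and Udell [7] bound the condition number of Nyström preconditioning in terms of an effective dimension. Balabanov et al. [4, Proposition 2.3] give range-finder bounds which, applied to $B$, reduce the loss to order $(n/k)^{1/(2q+2)}$ with about $2k$ columns. Chen et al. [5, Theorem 4.7], building on Tropp and Webber [17], obtain a constant loss for Nyström preconditioning from a block Krylov space of depth $O(\log n)$. Applied to $B$, each level of that space is another inner solve.

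One can instead run block Lanczos on $I-H$. A priori bounds, from Musco and Musco [13] to Kressner and Shao [11], then prescribe a number of steps that depends on the unknown eigenvalues. They do not describe the step at which PCG actually stops, which can be much earlier.

Reusing approximate eigenvectors from a linear solve is a standard idea [15, 16], and Li, Xi and Saad [12] use Lanczos approximations in Schur complement corrections. For a single random vector, van Dorsselaer, Hochstenbach and van der Vorst [6] derive probabilistic eigenvalue bounds from Lanczos polynomials. Closest to our question, Avron, Druinsky and Toledo [2] estimate a smallest singular value by solving a random system until the error is of order $n^{-1/2}$. They leave the accuracy of that estimate unproved. We know of no earlier gap-free guarantee of near-ideal deflation from the residual test of block PCG.

## 3. Analysis of $S_IX=F$

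### 3.1. Reduction to a diagonal problem

After $m$ steps from a zero initial guess, block PCG [14] with preconditioner $A_I$ minimizes the $S_I$-norm error of each column over
$$\mathcal X_m=\sum_{j=0}^{m-1}\operatorname{range}\big((A_I^{-1}S_I)^jA_I^{-1}F\big).$$
Dependent search directions are discarded. Scaling $F$ has no effect, so assume $\|L_0\|=1$. Put
$$D=(I-\Lambda)^{1/2},\qquad L=U^\top L_0,\qquad \Omega=DLG,\qquad \mathcal K_m=\sum_{j=0}^{m-1}\operatorname{range}(\Lambda^j\Omega).$$

Let $J$ have columns $Cu_j/\sqrt{1-\lambda_j}$, with a zero column when $\lambda_j=1$. Then $J$ is an isometry on $\operatorname{range}(D)$, and
$$C=JDU^\top,\qquad R_I^{-\top}S_IR_I^{-1}J=(I-CC^\top)J=J\Lambda,\qquad R_I^{-\top}F=J\Omega.$$
Consequently $\mathcal X_m=R_I^{-1}J\mathcal K_m$. If $X=R_I^{-1}JY$ and the columns of $Y$ lie in $\mathcal K_m$, then
$$X^\top A_IX=Y^\top Y,\qquad X^\top S_IX=Y^\top\Lambda Y,\qquad R_\Gamma^{-\top}A_{\Gamma I}X=UDY. \tag{3.1}$$
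The $A_I^{-1}$-norm of a residual of (2.3) becomes the Euclidean norm of the corresponding residual of $\Lambda Y=\Omega$.

Deflating this diagonal problem controls both forms of the outer preconditioner.

**Lemma 3.1.** *Let $X$ and $Y$ be as in (3.1), with full column rank and fewer than $n$ columns. Suppose $\Lambda\succeq\mu(I-\Pi_Y)$, where $0<\mu<1$. Then the eigenvalues of $\mathcal M(X)S_\Gamma$ lie in $[\mu,1]$, and $\kappa_{\rm eff}(\mathcal U(X))\le\lambda_n/\mu$.*

*Proof.* Write $\Pi=\Pi_Y$. The Woodbury identity and (3.1) give
$$\mathcal M(X)^{-1}=A_\Gamma-A_{\Gamma I}X(X^\top A_IX)^{-1}X^\top A_{I\Gamma}
=R_\Gamma^\top U(I-D\Pi D)U^\top R_\Gamma .$$
The eigenvalues in question are therefore those of the pencil $(\Lambda,I-D\Pi D)$. They are at most one because $D\Pi D\preceq D^2$.

The hypothesis says that
$$D^2\preceq I-\mu(I-\Pi)=(1-\mu)(I-\mu\Pi)^{-1}.$$
Thus $\|(I-\mu\Pi)^{1/2}D\|^2\le1-\mu$, and so $D(I-\mu\Pi)D\preceq(1-\mu)I$. Rearranging gives $\Lambda\succeq\mu(I-D\Pi D)$, which is the lower bound.

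Finally, $D\Pi D$ is positive semidefinite with norm at most one and range $\operatorname{range}(DY)$. Hence $D\Pi D\preceq\Pi_{DY}$, and (2.1) holds for $\mathcal U(X)$. ∎

The next lemma verifies the hypothesis for Ritz vectors.

**Lemma 3.2.** *Let $N$ be the orthogonal projector onto $(\Lambda^{1/2}\mathcal K_m)^\perp$. Suppose $0\le t<n$ and $s=\sum_{i\le t}\|Ne_i\|^2<1$. Then $\dim\mathcal K_m\ge t$. If the range of $Y$ contains orthonormal Ritz vectors for the $t$ smallest Ritz values of $\Lambda$ on $\mathcal K_m$, then*
$$\Lambda\succeq(1-s)\lambda_{t+1}(I-\Pi_Y).$$

*Proof.* The case $t=0$ is immediate. Otherwise, the leading $t\times t$ block of $I-N$ has determinant at least $1-s>0$, which proves the dimension claim.

Let $V$ be an orthonormal basis of $\mathcal K_m$ and let $\theta_1\le\theta_2\le\cdots$ be the Ritz values. The matrix
$$\Lambda^{-1/2}(I-N)\Lambda^{-1/2}=V(V^\top\Lambda V)^{-1}V^\top$$
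has nonzero eigenvalues $1/\theta_i$. Interlacing for its leading block gives
$$\prod_{i\le t}\frac{\lambda_i}{\theta_i}\ge1-s.$$
Let $Y_t$ hold the $t$ Ritz vectors, and let $v$ be a unit vector orthogonal to them. The Schur determinant formula and interlacing give
$$\min_c\,(v+Y_tc)^\top\Lambda(v+Y_tc)
=\frac{\det([Y_t,v]^\top\Lambda[Y_t,v])}{\theta_1\cdots\theta_t}
\ge\frac{\lambda_1\cdots\lambda_{t+1}}{\theta_1\cdots\theta_t}\ge(1-s)\lambda_{t+1}.$$
This proves the claim for $Y_t$, and $I-\Pi_Y\preceq I-\Pi_{Y_t}$. ∎

### 3.2. Use of the Nyström subspace

Every spectrum in $(0,1]$ is realized by the sparse matrix
$$A=\begin{pmatrix}I&D\\ D&I\end{pmatrix}, \tag{3.2}$$
for which $I-H=\Lambda$. A flat-tailed example, of the kind used by Witten and Candès [18], shows that no sharper analysis of the Nyström subspace can remove $n$ from (1.1).

**Proposition 3.3.** *Fix $k\le\ell$ and $q\ge0$. For all large $n$ there is a matrix (3.2) such that, with probability at least $1/2$,*
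$$\kappa_{\rm eff}\big(\operatorname{range}(B^{q+1}G)\big)\ge\frac14\Big(\frac n{16\ell}\Big)^{1/(2q+2)}\kappa_k .$$

*Proof.* Let $\sigma=(n/(16\ell))^{1/(2q+2)}$. Take $\lambda_1=1/(1+\sigma)$ and all other eigenvalues equal to $1/2$. Then $\kappa_k=1$ and $B=\operatorname{diag}(\sigma,1,\dots,1)$.

The first row of $G$ has squared norm at most $4\ell$ with probability at least $3/4$. The Gram matrix of the remaining $(n-1)\times\ell$ block is at least $(n/2)I$ with probability tending to one. On these events, every $v$ in the range of $B^{q+1}G$ satisfies $v_1^2\le\|v\|^2/2$. Now apply (2.2). ∎

## 4. Ritz–Schur two-level preconditioner

### 4.1. Construction

We keep the inner solve of [1] and change the subspace taken from it.

**Algorithm 4.1.** *Input: $A$, $k\le\ell$ and a tolerance $\eta>0$.*

1. Draw $G$ and form $F$ as in (2.3).
2. Run block PCG on $S_IX=F$ to a step $m\ge1$ at which the first column $x_m$ of the iterate satisfies
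$$\|Fe_1-S_Ix_m\|_{A_I^{-1}}\le\eta\,\|Fe_1\|_{A_I^{-1}}. \tag{4.1}$$
3. Let $\widehat X$ hold $A_I$-orthonormal Ritz vectors for the $\min(k,\dim\mathcal X_m)$ smallest Ritz values of the pencil $(S_I,A_I)$ on $\mathcal X_m$.
4. Return $\mathcal M(\widehat X)$, or deflate with $\mathcal U(\widehat X)$.

A residual test on all columns implies (4.1). So does a Euclidean residual test with tolerance $\eta/\sqrt{\kappa(A_I)}$.

For each block $P$ of search directions, forming $S_IP$ already produces $A_IP$ and $A_\Gamma^{-1}A_{\Gamma I}P$. Constructing $\mathcal M(\widehat X)$ therefore needs no further sparse products or solves. The extra cost is the storage of $O(m\ell)$ vectors and the dense Rayleigh–Ritz computation.

The test (4.1) is always met by step $n$. For $\eta<1$ it is also met by step
$$k+\Big\lceil\tfrac12\lambda_{k+1}^{-1/2}\log\big(2\lambda_1^{-k-1/2}/\eta\big)\Big\rceil . \tag{4.2}$$
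This is the standard CG estimate, obtained by multiplying $\prod_{i\le k}(1-\lambda/\lambda_i)$ by a Chebyshev polynomial for $[\lambda_{k+1},1]$.

### 4.2. A scalar polynomial for block PCG

The residual polynomial of block PCG is matrix-valued, so the usual scalar arguments do not apply to it. We show that, with Gaussian right-hand sides, one of its diagonal entries can play the role of a scalar residual polynomial.

The tool is a vector-valued form of Kane's strong anticoncentration lemma [10, Lemma 9]. The rotation in the proof is his. We combine it with the classical proof of Kolmogorov's weak-type inequality.

**Lemma 4.1.** *Let the components of $f:\mathbb R^n\to\mathbb R^r$ be homogeneous polynomials of degree $d$, and let $f'$ be its Jacobian. For Gaussian $g$ and $t>0$,*
$$\Pr\big(\|f'(g)\|_F>t\|f(g)\|\big)\le200\,d/t .$$

*Proof.* Assume $d\ge1$, and first let $r=1$. Take an independent copy $\tilde g$ of $g$ and put $g_\theta=g\cos\theta+\tilde g\sin\theta$. For each $\theta$, the pair $(g_\theta,dg_\theta/d\theta)$ has the law of $(g,\tilde g)$.

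Fix $g,\tilde g$ and suppose that $\varphi(\theta)=f(g_\theta)$ is not identically zero. The function $e^{\mathrm id\theta}\varphi(\theta)$ is a polynomial of degree at most $d$ in $e^{2\mathrm i\theta}$. Reflecting roots in the unit circle where necessary gives
$$|\varphi(\theta)|=c\prod_{j=1}^d|1-a_je^{2\mathrm i\theta}|,\qquad |a_j|\le1.$$
Therefore, away from the zeros of $\varphi$,
$$\frac{\varphi'(\theta)}{\varphi(\theta)}=\operatorname{Im}\psi(e^{2\mathrm i\theta}),\qquad \psi(w)=\sum_{j=1}^d\frac{1+a_jw}{1-a_jw}.$$
Here $\operatorname{Re}\psi>0$ in the unit disc and $\psi(0)=d$. The function $\psi/(\psi+t)$ is bounded and analytic there. Its real part is nonnegative, and is at least $1/2$ wherever $|\psi|\ge t$. By the mean value property, the fraction of angles with $|\varphi'|>t|\varphi|$ is at most $2d/(d+t)$. Averaging over $g,\tilde g$ gives
$$\Pr\big(|f'(g)\tilde g|>t|f(g)|\big)\le2d/t. \tag{4.3}$$

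For general $r$, take another independent Gaussian vector $\xi\in\mathbb R^r$. Fix $g$ with $\|f'(g)\|_F>t\|f(g)\|$. The variable $\xi^\top f'(g)\tilde g/\|f'(g)\|_F$ has second moment one and fourth moment at most nine. By the Paley–Zygmund inequality, its modulus exceeds $1/2$ with probability at least $1/16$. Also, $|\xi^\top f(g)|\le\frac52\|f(g)\|$ except with probability at most $1/80$.

Thus $|\xi^\top f'(g)\tilde g|>(t/5)|\xi^\top f(g)|$ with conditional probability at least $1/20$. By (4.3) applied to $\xi^\top f$, the unconditional probability of this event is at most $10d/t$. The claim follows. ∎

**Lemma 4.2.** *Fix $m\ge1$ and $t>0$, and let $N$ be as in Lemma 3.2. With probability at least $1-600m/t$, there is a real polynomial $\pi$ of degree at most $m$, with $\pi(0)=1$, such that for all $v\in\mathbb C^n$,*
$$\|N\Lambda^{-1/2}\pi(\Lambda)Dv\|\le2\chi t\sqrt{m\ell+1}\;\|N\Lambda^{-1/2}\Omega e_1\|\,\|v\|_\infty . \tag{4.4}$$

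*Proof.* Condition on all columns of $G$ except the first, $g$. Let $d\le m\ell$ be the largest dimension of $\mathcal K_m$ as $g$ varies. From the generators $\Lambda^{j+1/2}\Omega e_a$, with $0\le j<m$ and $1\le a\le\ell$, choose $y_1(g),\dots,y_d(g)$ that are independent for some $g$. They form a basis of $\Lambda^{1/2}\mathcal K_m$ for almost every $g$. At most $m$ of them are linear functions of $g$, and the others are constant.

Consider the exterior products
$$f_0(g)=y_1(g)\wedge\dots\wedge y_d(g),\qquad f_1(g)=f_0(g)\wedge\Lambda^{-1/2}DLg.$$
They are homogeneous, of degrees at most $m$ and $m+1$. By Lemma 4.1, except with probability $200(2m+1)/t\le600m/t$,
$$f_0(g)\ne0,\qquad \|f_0'(g)\|_F\le t\|f_0(g)\|,\qquad \|f_1'(g)\|_F\le t\|f_1(g)\|.$$

Fix such a point $g_0$. Choose constants $c_i$ so that the affine map
$$w(g)=\Lambda^{-1/2}DLg-\sum_ic_iy_i(g)$$
satisfies $w(g_0)=N\Lambda^{-1/2}DLg_0$, where $N$ is taken at $g_0$. The linear part of $w$ is $\Delta L$, where $\Delta=\Lambda^{-1/2}\pi(\Lambda)D$ for a polynomial $\pi$ of degree at most $m$ with $\pi(0)=1$.

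For all $g$ we have $f_1=f_0\wedge w$. Differentiating at $g_0$ in a direction $u$ gives
$$f_0\wedge\Delta Lu=f_1'u-(f_0'u)\wedge w.$$
The left side has norm $\|f_0\|\,\|N\Delta Lu\|$. Moreover, $\|f_1\|=\|f_0\|\,\|w\|$, and exterior multiplication by $w$ has norm at most $\|w\|$. Letting $u$ run through the coordinate vectors, we obtain $\|N\Delta L\|_F\le2t\|w(g_0)\|$. Since $\|L^{-1}\|=\chi$,
$$\|N\Delta\|_F\le2\chi t\|w(g_0)\|. \tag{4.5}$$

If $d=n$, then $N=0$ and there is nothing more to prove. Otherwise, let $V$ be an orthonormal basis of $\Lambda^{1/2}\mathcal K_m$. The Cauchy–Binet formula gives, for $u\in\mathbb C^n$,
$$\|Nu\|^2=\sum_{|S|=d+1}\big|\det[V,u]_S\big|^2,$$
where $S$ selects rows. Each determinant is a linear form in $d+1$ coordinates of $u$. Applying Cauchy–Schwarz to each one and summing yields
$$\|Nu\|^2\le(d+1)\sum_j\|Ne_j\|^2|u_j|^2.$$
Take $u=\Delta v$. Because $\Delta$ is diagonal, the right side is at most $(d+1)\|N\Delta\|_F^2\|v\|_\infty^2$. Together with (4.5), this proves (4.4). ∎

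### 4.3. From the residual to the eigenvectors

The next lemma continues the information in (4.4) analytically from the origin to a small eigenvalue. The argument is a variant of the two-constants theorem. It needs no information about the roots of $\pi$.

**Lemma 4.3.** *Let $T=\operatorname{diag}(\tau_j)$ be positive definite and let $N$ be an orthogonal projector. Let $\pi$ have degree at most $m$, with $\pi(0)=1$. Let $\beta,h,\varepsilon,W>0$ with $\beta+h<1$, and let $i$ satisfy*
$$\tau_i\le\tau_*:=1-(\beta+h)^2.$$
*Suppose that $\omega\in\mathbb R^n$ has the following properties:*

1. *$\|\omega\|\le W$, and $\omega_j=0$ whenever $j\ne i$ and $\tau_j<1$.*
2. *$NT^{j+1/2}\omega=0$ for $0\le j<m$.*
3. *$\|NT^{-1/2}\pi(T)E\omega\|\le\varepsilon W\|E\|$ for every complex diagonal matrix $E$.*

*Then*
$$|\omega_i|\,\tau_i^{-1/2}\|Ne_i\|\le W\Big(\varepsilon+\frac{8\varepsilon^\beta}{\tau_*h^2}\Big).$$

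*Proof.* Put $a=\tau_i$ and $z=z(\zeta)=4\zeta/(1+\zeta)^2$ for $|\zeta|<1$. Let $\Psi(\zeta)$ be diagonal, with entry $1$ at position $i$, entry $(a-z)/(\tau_j-z)$ wherever $\tau_j\ge1$, and zeros elsewhere.

For $\tau\ge1$, write $1/\tau=\cos^2(\phi/2)$. Then
$$\tau\,\frac{a-z}{\tau-z}=\frac{a+(2a-4)\zeta+a\zeta^2}{(1-\zeta e^{\mathrm i\phi})(1-\zeta e^{-\mathrm i\phi})}.$$
The numerator has modulus at most $4$. Thus $\Psi$ is analytic in the disc, and both $\|T\Psi\|$ and $\|T^{1/2}\Psi\|$ are at most $4/(1-|\zeta|)^2$.

Define $\Phi(\zeta)=NT^{1/2}\Psi(\zeta)\omega$. By property 1, $(T-zI)\Psi\omega=(a-z)\omega$. Hence $(\pi(T)-\pi(z)I)\Psi\omega$ is a combination of $\omega,\dots,T^{m-1}\omega$. Property 2 now gives
$$\pi(z)\Phi(\zeta)=NT^{-1/2}\pi(T)\,T\Psi(\zeta)\omega. \tag{4.6}$$

Let $r_0=(1-h)/(1+h)$ and $K=4W/h^2$. Since $1-r_0\ge h$, on the circle $|\zeta|=r_0$ we have
$$\|\Phi\|\le K,\qquad |\pi(z)|\,\|\Phi\|\le\varepsilon K .$$
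By Jensen's formula and $\pi(0)=1$, the mean of $\log|\pi(z(\zeta))|$ on this circle is nonnegative. Therefore the subharmonic function $\log(\|\Phi\|/K)$ is nonpositive on the circle and has mean at most $\log\varepsilon$.

Put $r_1=(1-\beta-h)/(1+\beta+h)$. At points with $|\zeta|\le r_1$, the Poisson kernel of the circle of radius $r_0$, normalized to have mean one, is at least
$$\frac{r_0-r_1}{r_0+r_1}=\frac{\beta}{1-h(\beta+h)}\ge\beta .$$
It follows that $\|\Phi(\zeta)\|\le K\varepsilon^\beta$ for $|\zeta|\le r_1$.

Since $z(r_1)=\tau_*$, there is $\zeta_a\in(0,r_1]$ with $z(\zeta_a)=a$, and it satisfies $\zeta_a/r_1\le a/\tau_*$. The Schwarz lemma gives
$$\|\Phi(\zeta_a)-\Phi(0)\|\le2K\varepsilon^\beta a/\tau_*.$$
Now $\Phi(\zeta_a)=a^{1/2}\omega_iNe_i$. Also $\|T\Psi(0)\|=a$, so (4.6) and property 3 give $\|\Phi(0)\|\le a\varepsilon W$. Dividing by $a$ completes the proof. ∎

### 4.4. Estimation of the spectral condition number

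**Theorem 4.4.** *Let $A$ be any SPD matrix partitioned as in Section 2, and let $\ell\ge k$. Choose $0<\delta<1$, $0<\beta<\gamma<1$ and an integer $\bar m\ge1$. Put*
$$\rho=\frac\chi\delta\sqrt{2\ell\log(8n\ell/\delta)},$$
*and suppose that*
$$0<\eta\le\frac1{3400\,\rho\,\bar m^{5/2}}\left(\frac{(\gamma-\beta)^5}{1152\,\rho\,k^{3/2}\sqrt n}\right)^{1/\beta}. \tag{4.7}$$
*With probability at least $1-\delta$, at every step $m\le\bar m$ at which (4.1) holds, the output of Algorithm 4.1 satisfies*
$$\kappa_{\rm eff}\big(\mathcal U(\widehat X)\big)\le\frac1{1-\gamma^2}\,\frac{\lambda_n}{\lambda_{k+1}},$$
*and all eigenvalues of $\mathcal M(\widehat X)S_\Gamma$ lie in $[(1-\gamma^2)\lambda_{k+1},\,1]$.*

The choice $\bar m=n$ always covers the first step at which (4.1) holds. With this choice, (4.7) does not involve the eigenvalues $\lambda_j$.

*Proof.* Put $g_*=\sqrt{2\log(8n\ell/\delta)}$, so that $\rho=\chi g_*\sqrt\ell/\delta$. We work on the intersection of three events.

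(a) All entries of $LG$ have modulus at most $g_*$. Each is centered normal with variance at most one, so this fails with probability at most $\delta/4$.

(b) Each of the first $k$ rows of $LG$ is at distance at least $\delta/(4k\chi)$ from the span of the other $k-1$. Conditional on those other rows, it is normal with covariance $\sigma^2I$ for some $\sigma\ge1/\chi$. Since $\ell\ge k$, there is a unit vector orthogonal to the other rows. The component along it has density at most $\chi/2$. Thus (b) fails with probability at most $\delta/4$.

(c) The conclusion of Lemma 4.2 holds for every $m\le\bar m$, with $t=1200\bar m^2/\delta$. This fails with probability at most $\delta/2$.

Fix $m\le\bar m$ satisfying (4.1), and let $N$ be the corresponding projector. Set
$$T=\Lambda/\lambda_{k+1}=\operatorname{diag}(\tau_j),\qquad h=\frac{\gamma-\beta}2,\qquad \tau_*=1-(\beta+h)^2,$$
$$\nu=\max\{1,\|NT^{-1/2}\|\},\qquad W=4k\rho\sqrt n,\qquad M=3400\rho\bar m^{5/2}.$$
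Then $h<1/2$ and $\tau_*\ge h$. Condition (4.7) reads
$$(M\eta)^\beta\le\frac{h^5}{9W\sqrt k}\le1. \tag{4.8}$$

The residual $r$ of the first column, in the coordinates of Section 3.1, differs from $\Omega e_1$ by an element of $\Lambda\mathcal K_m$. By (4.1) and (a),
$$\|NT^{-1/2}\Omega e_1\|=\|NT^{-1/2}r\|\le\nu\eta g_*\sqrt n. \tag{4.9}$$
We do not yet have a bound on $\nu$. It will follow by absorbing a small multiple of $\nu$ below.

Let $k'$ be the number of indices with $\tau_i\le\tau_*$. Then $k'\le k$, because $\tau_{k+1}=1$. Fix $i\le k'$. By (b), there is $c\in\mathbb R^\ell$ with $\|c\|\le4k\chi/\delta$ such that $y=LGc$ has $y_i=1$ and $y_j=0$ for the other $j\le k$. By (a), $\|y\|_\infty\le4k\rho$.

Take $\omega=Dy=\Omega c$. It has properties 1 and 2 of Lemma 4.3, and
$$\omega_i=\sqrt{1-\lambda_i}\ge\sqrt{1-\tau_*}\ge h.$$
After rescaling the argument of $\pi$, inequality (4.4) holds with $T$ in place of $\Lambda$. Apply it with $v=Ey$ and use (4.9). Since
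$$2\chi t\sqrt{m\ell+1}\,g_*\le2400\sqrt2\,\rho\bar m^{5/2}\le M,$$
property 3 holds with $\varepsilon=M\eta\nu$.

Both $\varepsilon$ and $\varepsilon^\beta$ are at most $(M\eta)^\beta\nu$. Lemma 4.3 and (4.8) therefore give
$$\tau_i^{-1/2}\|Ne_i\|\le\frac{9W}{h^4}(M\eta)^\beta\nu\le\frac{h\nu}{\sqrt k},\qquad i\le k'. \tag{4.10}$$

Splitting $NT^{-1}N$ at index $k'$, we find
$$\nu^2\le\frac1{\tau_*}+\sum_{i\le k'}\frac{\|Ne_i\|^2}{\tau_i}\le\frac1{\tau_*}+h^2\nu^2.$$
Hence $\nu^2\le4/(3\tau_*)$. Substituting this into (4.10) gives
$$\sum_{i\le k'}\|Ne_i\|^2\le\tau_*h^2\nu^2\le\tfrac43h^2<1.$$

By (3.1), the columns of $\widehat X$ correspond to Ritz vectors $Y$ of $\Lambda$ on $\mathcal K_m$. Since $\lambda_{k'+1}>\tau_*\lambda_{k+1}$, Lemma 3.2 yields
$$\Lambda\succeq\big(\tau_*-\tfrac43h^2\big)\lambda_{k+1}(I-\Pi_Y).$$
Finally, $\tau_*-(1-\gamma^2)=h(2\gamma-h)\ge3h^2$. Lemma 3.1 with $\mu=(1-\gamma^2)\lambda_{k+1}$ proves both assertions. ∎

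From now on, the algorithm stops at the first step satisfying (4.1).

To compare directly with (1.1), let $0<\epsilon<1$ and take $\bar m=n$, $\gamma^2=\epsilon/(1+\epsilon)$, $\beta=\gamma/2$ and $\delta=\epsilon\lambda_1/\lambda_{k+1}$. Using $\kappa_{\rm eff}\le\lambda_n/\lambda_1$ on the exceptional event gives
$$\mathbb E\,\kappa_{\rm eff}\big(\mathcal U(\widehat X)\big)\le(1+2\epsilon)\kappa_k.$$
Thus (1.1) holds for Algorithm 4.1 with $c_1^2=1+2\epsilon$. In this version the tolerance depends on $\lambda_1/\lambda_{k+1}$ through $\delta$.

**Corollary 4.5.** *Fix $k\le\ell$ and $\alpha>1/2$, and put*
$$K(\alpha)=\frac{4\alpha^2}{4\alpha^2-1}.$$
*Consider a sequence of problems with $n\to\infty$, $\chi=n^{o(1)}$ and $\eta=n^{-\alpha}$. Then*
$$\Pr\big(\kappa_{\rm eff}(\mathcal U(\widehat X))\le K\kappa_k\big)\to1$$
*for every constant $K$ in either of the following cases.*

1. *$K>K(\alpha)$ and the inner iteration count has a deterministic bound $n^{o(1)}$. By (4.2), such a bound exists whenever $1/\lambda_{k+1}$ and $\log(2/\lambda_1)$ are $n^{o(1)}$.*
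2. *$\alpha>3$ and $K>K(\alpha-5/2)$, with no restriction on the spectrum.*

*Proof.* Define $\gamma$ by $K=1/(1-\gamma^2)$ and take $\delta=1/\log n$. In case 1, choose $\beta$ strictly between $1/(2\alpha)$ and $\gamma$. The right side of (4.7) is then $n^{-1/(2\beta)-o(1)}$, which eventually exceeds $\eta$. In case 2, take $\bar m=n$ and choose $\beta$ strictly between $1/(2\alpha-5)$ and $\gamma$. ∎

## 5. Sharpness of the estimate

The constant $K(\alpha)$ cannot be improved by any other choice of subspace from the inner solve, even one of dimension greater than $k$. The example places eigenvalues of high multiplicity at Chebyshev points, as in the Krylov lower bounds of Bakshi and Narayanan [3].

**Theorem 5.1.** *Fix $k\le\ell$, $\alpha>0$ and $K>1$. Assume that $\alpha\le1/2$, or that $\alpha>1/2$ and $K<K(\alpha)$. For all large $n$ there is a matrix (3.2), with $\lambda_1$ independent of $n$, for which the following hold with $L_0=I$.*

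1. *Block PCG reaches relative residual $n^{-\alpha}$ in all columns by a deterministic step $s=O(\log n)$.*
2. *With probability tending to one, every subspace $\mathcal U$ of*
$$\mathcal W=\operatorname{range}[G,\Lambda G,\dots,\Lambda^sG]$$
*satisfies $\kappa_{\rm eff}(\mathcal U)>K\kappa_k$.*

*These subspaces include $\mathcal U(X)$ for every $X$ with columns in $\mathcal X_s$.*

*Proof.* The assumption is equivalent to $\alpha\sqrt{1-1/K}<1/2$. Choose $0<x<1/K$ with $\alpha\sqrt{1-x}<1/2$.

For $0<b<1/2$, let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$ transplanted to $[b,1/2]$. For $0\le y<b$,
$$|\mathrm{Ch}_j(y)|=\cosh(j\phi(y)),\qquad \phi(y)=\log\frac{\sqrt{1/2-y}+\sqrt{b-y}}{\sqrt{1/2-y}-\sqrt{b-y}}.$$
As $b\to0$, the ratio $\phi(xb)/\phi(0)$ tends to $\sqrt{1-x}$. Fix $b$ so small that
$$\alpha\,\phi(xb)/\phi(0)<1/2. \tag{5.1}$$
Set
$$\lambda_1=xb,\qquad s=1+\Big\lceil\log(2\lambda_1^{-3/2}n^\alpha)/\phi(0)\Big\rceil .$$
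Distribute the other $n-1$ eigenvalues as evenly as possible among the $s+1$ extreme points $\xi_0,\dots,\xi_s$ of $\mathrm{Ch}_s$ in $[b,1/2]$. Each has multiplicity at least $n'=\lfloor(n-1)/(s+1)\rfloor$. For large $n$, we have $\lambda_{k+1}=b$, $\lambda_n=1/2$ and $n'>(s+1)\ell$.

Use the polynomial $(1-\lambda/\lambda_1)\mathrm{Ch}_{s-1}(\lambda)/\mathrm{Ch}_{s-1}(0)$ in the minimization property of block PCG. It bounds each relative residual at step $s$ by
$$2\lambda_1^{-3/2}e^{-(s-1)\phi(0)}\le n^{-\alpha}.$$
This proves assertion 1.

Let $g_j^\top$ be row $j$ of $G$. With probability tending to one, $\|g_1\|\le\log n$ and each of the $s+1$ groups of rows has smallest singular value at least $\sqrt{n'}/2$. Indeed, Chebyshev's inequality for the entries of its Gram matrix bounds the failure probability of each group by $O(1/n')$.

Every $v\in\mathcal W$ has entries $v_j=g_j^\top P(\lambda_j)$, where $P$ is a vector polynomial of degree at most $s$. On the event above,
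$$\|v\|\ge\tfrac12\sqrt{n'}\max_j\|P(\xi_j)\|.$$
The Lagrange basis polynomials for the ordered nodes $\xi_j$ alternate in sign at $\lambda_1$, as do the values $\mathrm{Ch}_s(\xi_j)=\pm1$. The moduli of the basis polynomials at $\lambda_1$ therefore sum to $|\mathrm{Ch}_s(\lambda_1)|$. Hence
$$\|P(\lambda_1)\|\le e^{s\phi(xb)}\max_j\|P(\xi_j)\|.$$
Combining these estimates with (5.1) gives
$$\|\Pi_{\mathcal W}e_1\|=\max_{0\ne v\in\mathcal W}\frac{|v_1|}{\|v\|}\le\frac{2e^{s\phi(xb)}\log n}{\sqrt{n'}}\longrightarrow0.$$
By (2.2), uniformly over $\mathcal U\subseteq\mathcal W$,
$$\kappa_{\rm eff}(\mathcal U)\ge(1-o(1))\,\kappa_k/x>K\kappa_k$$
for large $n$. This proves assertion 2.

Finally, for (3.2) we have $F=DG$, $S_I=\Lambda$ and $\mathcal U(X)=\operatorname{range}(DX)$. Since $D^2=I-\Lambda$, it follows that $D\mathcal X_s\subseteq\mathcal W$. ∎

These examples satisfy the iteration bound in case 1 of Corollary 4.5, so $K(\alpha)$ is the exact asymptotic worst-case factor in that class. For unrestricted spectra and $\alpha>3$, the factor lies between $K(\alpha)$ and $K(\alpha-5/2)$. It therefore equals $1+1/(4\alpha^2)+O(\alpha^{-3})$ as $\alpha\to\infty$.

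## 6. Concluding comments

The Nyström subspace from one exact inner solve can lose a factor of order $\sqrt n$ relative to ideal deflation. The Ritz vectors from one inexact solve lose only a factor close to one, and the ordinary residual test is enough to guarantee this.

Theorem 5.1 also shows that a fixed tolerance, such as the value $0.1$ used successfully in [1], cannot give a bounded factor for all matrices. Its success in those experiments must depend on properties of the test problems.

The constants in (4.7) have not been optimized and are too conservative for choosing a tolerance in practice. We have not run numerical experiments or analysed rounding errors. It remains open whether the factor $\bar m^{5/2}$ can be removed, which would make $K(\alpha)$ exact for all spectra.
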